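# Safe Screening for Zero-Sum Games and Linear Classification with Near-Optimal Quantum Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix games underlie boosting, robust learning and maximum-margin classification. Classical sampling solves an $m\times n$ game to accuracy $\varepsilon$ by reading $\tilde O((m+n)/\varepsilon^2)$ entries. However, the optimal dependence on $\varepsilon$ for quantum algorithms has remained open, and the best known bound that is linear in the dimension is $\tilde O((m+n)/\varepsilon^{4/3})$. In this paper, we give a method based on **s**creened **p**rojections with **m**emory (SPM) that uses $\tilde O((m+n)/\varepsilon)$ quantum queries, both for zero-sum games and for maximum-margin classification. The main difficulty is to keep the path of the iterates short when all payoffs are inexact. We lift the game to a Hilbert space in which a safe screening argument shows that most payoff errors have no effect. We then show that a projection method with long memory does not amplify the remaining errors. We also prove lower bounds that match up to logarithmic factors. The query complexity of $n\times n$ games is $\tilde\Theta(n\min\{n,1/\varepsilon\})$ whenever $n\le1/\varepsilon^2$. That of computing an explicit maximum-margin classifier from $m$ examples with $n\ge m$ features is $\tilde\Theta(n\min\{m,1/\varepsilon\})$.

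## 1 Introduction

Many learning problems reduce to bilinear games, including boosting (Freund and Schapire, 1999) and the training of linear classifiers. For an $m\times n$ matrix, sampling methods reach accuracy $\varepsilon$ with $\tilde O((m+n)/\varepsilon^2)$ entry queries (Grigoriadis and Khachiyan, 1995; Clarkson et al., 2012). Quantum algorithms can replace $m+n$ by its square root, at the cost of higher powers of $1/\varepsilon$ (Li et al., 2019; van Apeldoorn and Gilyén, 2019). For zero-sum games, this line of work has reached $\tilde O(\sqrt{m+n}/\varepsilon^{5/2})$ queries (Bouland et al., 2023; Gao et al., 2023). Bouland et al. (2023, Section 1.4) pose the optimal query complexity as an open problem.

The problem is far from settled at high accuracy. A recent preprint (arXiv:2612.39580) gives an algorithm with $\tilde O((m+n)/\varepsilon^{4/3})$ queries. That preprint and Senge (2026) prove a lower bound which, for $n\times n$ games with $n\ge1/\varepsilon$, is $\Omega(\sqrt{n/\varepsilon})$. Thus neither the exponent of $n$ nor that of $1/\varepsilon$ was known in this range.

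Our approach uses the general idea of *safe screening* for sparse models (El Ghaoui et al., 2012; Wang et al., 2015), one instance of which is the DPC rule of Wang and Ye (2015). DPC expresses a dual solution as a projection and confines it to a ball by firm nonexpansiveness. The optimality conditions then certify that many variables vanish, wherever in the ball the solution lies. The rule is applied sequentially along a decreasing grid of regularization parameters.

We also use optimality conditions along such a grid, but for a different purpose: to certify that most estimation errors are harmless. This lets us follow a regularization path of the game with only polylogarithmic total movement. Quantum mean estimation maintains the payoffs along such a path at nearly the cost of evaluating them once. The results are as follows.

| Problem | Range | Quantum queries |
|---|---|---|
| Games and classification | all $m,n$ | $\tilde O((m+n)/\varepsilon)$ |
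| $n\times n$ games | $n\le1/\varepsilon^2$ | $\tilde\Theta(n\min\{n,1/\varepsilon\})$ |
| Classification with explicit output | $n\ge m$ | $\tilde\Theta(n\min\{m,1/\varepsilon\})$ |

These bounds count queries. The classical computation in SPM is polynomial, but far from linear. For games with more than $1/\varepsilon^2$ actions, we do not claim optimality.

Several ingredients have precedents. The multiscale tracking of payoffs is modeled on the matrix-vector maintenance of Carmon et al. (2024). Our iteration modifies the proximal point method (Rockafellar, 1976) into a discrete Volterra equation with a monotone nonlinearity (cf. Clément and Nohel, 1981). Its analysis adapts the method of difference quotients (Nirenberg, 1955). The lower bounds hide majority problems in the matrix, as do those of van Apeldoorn et al. (2020) and Chen and de Wolf (2023).

Section 2 sets up the two problems, and Section 3 lifts them to a Hilbert space. Section 4 develops SPM, Section 5 proves the lower bounds, and Section 6 concludes. Three proofs are deferred to the appendix.

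**Notation**: Let $\Delta_d$ be the probability simplex in $\mathbb R^d$, let $[d]=\{1,\dots,d\}$, and let $N=m+n$. Tildes hide powers of $\log(N/\varepsilon)$. For a closed convex subset $\mathcal C$ of a Hilbert space, $\mathrm{Proj}_{\mathcal C}$ is the projection onto $\mathcal C$. The normal cone at $z\in\mathcal C$ is
$$\mathcal N_{\mathcal C}(z)=\{\xi:\langle\xi,z'-z\rangle\le0\ \text{for all }z'\in\mathcal C\},$$
so that $z=\mathrm{Proj}_{\mathcal C}(c)$ if and only if $c-z\in\mathcal N_{\mathcal C}(z)$.

## 2 Basics

In this section, we define the problems and the query model. For $A\in\mathbb R^{m\times n}$, consider
$$\min_{x\in\mathcal X}\ \max_{y\in\Delta_m}\ y^TAx \tag{1}$$
in one of two settings.

- **Zero-sum games.** Here $\mathcal X=\Delta_n$ and $|A_{ij}|\le1$. We measure $x$ in the $\ell_1$ norm.
- **Classification.** Here $\mathcal X$ is the Euclidean unit ball, and each row of $A$ has Euclidean norm at most $1$. We measure $x$ in the $\ell_2$ norm. Row $i$ is $-a_i$, where $a_i$ is the $i$th example multiplied by its label. Thus (1) maximizes the margin $\min_i\langle a_i,x\rangle$.

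Let $w=(x,y)$, $\mathcal W=\mathcal X\times\Delta_m$, and $G(w)=(A^Ty,-Ax)$. Put $\|w\|=\|x\|+\|y\|_1$, and let $\|\cdot\|_*$ be the dual norm. In both settings,
$$\langle G(w),w\rangle=0,\qquad \|G(w)\|_*\le\max\{\|x\|,\|y\|_1\}\le\|w\|. \tag{2}$$
An *$\varepsilon$-solution* is an explicitly written $w\in\mathcal W$ with
$$\mathrm{Gap}(w):=\max_{y'\in\Delta_m}y'^TAx-\min_{x'\in\mathcal X}y^TAx'=\max_{w'\in\mathcal W}\langle G(w),w-w'\rangle\le\varepsilon .$$
In classification, its component $x$ has margin within $\varepsilon$ of the optimum.

A query applies the unitary $|i,j,s\rangle\mapsto|i,j,s\oplus A_{ij}\rangle$. As usual, we treat real arithmetic as exact. Our only quantum subroutine is the following.

**Theorem 1** (Kothari and O'Donnell, 2023). *Let $Y$ be a real random variable on a finite probability space. Suppose that we have circuits that prepare the square-root amplitudes of the distribution and evaluate $Y$, together with their controlled versions and inverses. For any $t\ge1$, $O(t)$ uses of these circuits give an estimate of $\mathbb EY$ with error at most $\sqrt{\mathrm{Var}\,Y}/t$, with probability at least $2/3$. The variance need not be known.*

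## 3 The Lifted Problem

In this section, we rewrite (1) in a Hilbert space. Each action is split into copies of different weights, and heavier copies carry higher prices.

Let $L=\lceil\log_2N\rceil$. For a player with strategy set $\Delta_d$, introduce *atoms* $(\ell,i)$ with $0\le\ell\le L$ and $i\in[d]$. Their weights and prices are
$$\omega(\ell,i)=2^{-\ell},\qquad p(\ell,i)=4(L-\ell).$$
Give functions on the atoms the inner product $\langle z,z'\rangle=\sum\omega zz'$. The lifted strategy set and the map back to $\Delta_d$ are
$$\Big\{z:\ 0\le z\le1,\ \sum\omega z=1\Big\},\qquad (Pz)_i=\sum_{\ell=0}^L2^{-\ell}z(\ell,i).$$
The adjoint of $P$ is given by $(P^*g)(\ell,i)=g_i$. For a player whose strategy set is the Euclidean ball, we keep that set and the usual inner product, with $P$ the identity and $p=0$.

From now on, $\mathcal Z$ is the product of the two lifted sets, $P$ and $p$ are defined blockwise, and $|\cdot|$ is the norm of the product Hilbert space. Every mixed strategy can be represented on level $0$, so $P\mathcal Z=\mathcal W$. Also, $|z|^2\le2$ on $\mathcal Z$. The atoms of $\Delta_d$ have total weight at most $2d$, so
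$$\|Pz\|\le\sqrt{2N}\,|z|,\qquad |P^*g|\le\sqrt{2N}\,\|g\|_*. \tag{3}$$

For $\lambda>0$, define
$$F_\lambda(z)=P^*G(Pz)+\lambda(z+p)+\mathcal N_{\mathcal Z}(z).$$
This is the sum of an affine monotone map and a normal cone, so it is maximal monotone. By (2), it is $\lambda$-strongly monotone. Its zero satisfies the projection equation $z=\mathrm{Proj}_{\mathcal Z}(-p-P^*G(Pz)/\lambda)$.

We need an inexact form of this condition. We say that $(z,v)$ *fits* $(g,\lambda)$ if $z\in\mathcal Z$ and
$$0\in v+P^*g+\lambda(z+p)+\mathcal N_{\mathcal Z}(z). \tag{4}$$
We call $z$ *$\lambda$-centered* if $(z,v)$ fits $(G(Pz),\lambda)$ for some $v$ with $|v|\le\lambda$.

**Lemma 2.** *If $z$ is $\lambda$-centered, then $\mathrm{Gap}(Pz)\le(8L+4)\lambda$.*

*Proof.* For $z'\in\mathcal Z$, condition (4) gives
$$\langle G(Pz),Pz-Pz'\rangle\le\langle v,z'-z\rangle+\lambda\langle z,z'-z\rangle+\lambda\langle p,z'-z\rangle .$$
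The three terms are at most $2\sqrt2\lambda$, $\lambda|z'|^2/4\le\lambda/2$, and $8L\lambda$, respectively. ∎

## 4 The SPM Method

In Section 4.1, we reduce the query cost to the length of the path of iterates. Two obstacles then remain: the factors $\sqrt{2N}$ in (3), and the amplification of errors by the iteration. We remove them in Sections 4.2 and 4.3, and assemble the method in Section 4.4.

### 4.1 Guidelines for Developing SPM

By Theorem 1, the cost of estimating $G(w-w')$ is proportional to $\|w-w'\|$. This has the following consequence, proved in Appendix A.

**Lemma 3.** *Let $\delta\in(0,1)$ and $\beta\in(0,1/2)$. Suppose that $w_0,\dots,w_{T-1}\in\mathcal W$ are revealed one at a time, each possibly depending on earlier answers. Let $\Lambda=\sum_{k=1}^{T-1}\|w_k-w_{k-1}\|$. There is a quantum procedure that answers $w_{k-1}$ with a vector $g_k$ such that, with probability at least $1-\beta$,*
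$$\|g_k-G(w_{k-1})\|_*\le\delta/2,\qquad k=1,\dots,T. \tag{5}$$
*It uses $O\big(N(1+\Lambda)\delta^{-1}\log^2(2/\delta)\log(NT/\beta)\big)$ queries.*

The number of steps enters only through a logarithm. By Lemma 2, it therefore suffices to reach a $\lambda$-centered point with $\lambda\approx\varepsilon/L$, along a path of polylogarithmic length, while tolerating errors nearly as large as $\lambda$.

### 4.2 Screening the Inactive Atoms

We show that when $v$ lies in a ball of radius $O(\lambda)$, all atoms outside a set of constant weight are inactive with a strict margin.

**Theorem 4.** *Consider one simplex block of a pair $(z,v)$ that fits $(g,\lambda)$. On this block, write (4) as*
$$v+P^*g+\lambda(z+p)+\nu\mathbf 1+\xi=0, \tag{6}$$
*where $\nu\in\mathbb R$, $\xi\le0$ on $\{z=0\}$, $\xi\ge0$ on $\{z=1\}$, and $\xi=0$ elsewhere. Then there is a set $U$ of atoms such that:*

1. *$z=0$ and $\xi<-\lambda$ outside $U$;*
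2. *$\omega(U)\le3+3|v|^2/\lambda^2$, where the norm is taken on this block.*

*Proof.* Let $t(\ell,i)=(g_i+\nu)/\lambda+p(\ell,i)$. Let $B$ be the set of atoms at which $v$ has absolute value at least $\lambda$. Then $\omega(B)\le|v|^2/\lambda^2$.

Equation (6) reads $\xi/\lambda=-(t+z+v/\lambda)$. Hence, outside $B$,
$$t\ge2\ \Rightarrow\ \xi<-\lambda\ \Rightarrow\ z=0,\qquad\quad t\le-2\ \Rightarrow\ \xi>0\ \Rightarrow\ z=1 .$$
The first implication proves part 1 for $U=\{t<2\}\cup B$. Since $\sum\omega z=1$, the second gives $\omega\{t\le-2\}\le1+\omega(B)$.

If $\ell<L$ and $t(\ell,i)<2$, then $t(\ell+1,i)=t(\ell,i)-4<-2$. The map $(\ell,i)\mapsto(\ell+1,i)$ is injective and halves weights. Level $L$ has total weight at most $1$. Therefore
$$\omega(U)\le2(1+\omega(B))+1+\omega(B),$$
which proves part 2. ∎

For a pair $(z,v)$ that fits $(g,\lambda)$, let $W=6+3|v|^2/\lambda^2$, with the norm now taken over both blocks. The next result replaces the factors $\sqrt{2N}$ in (3) by factors of order $\sqrt W$.

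**Corollary 5.** *Suppose that $(z,v)$ fits $(g,\lambda)$.*

1. *If $\|g'-g\|_*+(4L+1)|\lambda'-\lambda|\le\delta\le\lambda$, then $(z,v')$ fits $(g',\lambda')$ for some $v'$ with $|v'-v|\le\delta\sqrt W$.*
2. *If $(\bar z,\bar v)$ fits $(\bar g,\bar\lambda)$, and $\bar W$ is defined accordingly, then $\|Pz-P\bar z\|\le\sqrt{W+\bar W}\,|z-\bar z|$.*

*Proof.* For part 1, let $q=P^*(g'-g)+(\lambda'-\lambda)(z+p)$. On a simplex block, all entries of $q$ lie in $[-\delta,\delta]$. Set
$$v'=v-q\mathbf 1_U,\qquad \xi'=\xi-q\mathbf 1_{U^c}.$$
By part 1 of Theorem 4, $\xi'$ has the required signs, so (6) holds for the primed quantities. On this block, $|v'-v|^2\le\delta^2\omega(U)$. On a ball block, set $v'=v-q$, and note that $|q|\le\delta$. Summing the squares over the two blocks proves part 1.

For part 2, on a simplex block $z-\bar z$ is supported on $U\cup\bar U$. By Cauchy–Schwarz, $\|P(z-\bar z)\|_1\le\sqrt{\omega(U)+\omega(\bar U)}\,|z-\bar z|$ on that block. On a ball block, the corresponding factor is $1$. Applying Cauchy–Schwarz across the two blocks completes the proof. ∎

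**Remark 1.** In DPC, the screened variables are deleted from the optimization problem. Here screening is used in the analysis: the normal cone absorbs the errors at all screened atoms. The set $U$ may change at every step.

### 4.3 Estimation of the Path Length

An ordinary proximal step is centered at the previous iterate. It damps slow rotations only weakly, so errors that rotate with the iterates can build up a long path. We instead center each step at an average of all previous iterates, with weight proportional to $j^{-2}$ at lag $j$.

**Theorem 6.** *Let $F$ be a maximal monotone, $\lambda$-strongly monotone operator on a finite-dimensional Hilbert space, and let $r\in F(z_0)$. Set $z_k=z_0$ for $k\le0$. Let $h>0$, and suppose that for $k=1,\dots,T$,*
$$0\in v_k+e_k+F(z_k),\qquad v_k=\frac1h\sum_{j\ge1}\frac{z_k-z_{k-j}}{j^2}, \tag{7}$$
*where the errors $e_k$ are arbitrary. Put $H=2+\ln T$ and $M=h^{-2}\sum_{k=1}^T|z_k-z_{k-1}|^2$. Then:*

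1. $M\le2\sum_{k=1}^T|e_k|^2+H|r|^2/(h\lambda)$;
2. $\sum_{k=1}^T|v_k|^2\le H^2M$.

The proof is in Appendix B.

**Remark 2.** The estimate behind DPC applies firm nonexpansiveness of the projection, or equivalently monotonicity of the normal cone, to one pair of solutions. The proof of Theorem 6 applies monotonicity to every pair of iterates and sums with the weights $j^{-2}$. The errors need not be independent or unbiased, and their coefficient in part 1 is an absolute constant.

### 4.4 The Proposed SPM Method

Fix $\varepsilon\in(0,1)$, and let $\lambda_{\min}=\varepsilon/(16L+8)$. Let $T$ be the smallest positive integer such that
$$T\ge10^{12}N^2H^8/\lambda_{\min}^4,\qquad H=2+\ln T. \tag{8}$$
Then $T$ is polynomial in $N/\varepsilon$, and $H=O(\log(N/\varepsilon))$.

A *stage* receives a parameter $\lambda'$ and a point $z_0$. It sets
$$\lambda=\frac{4L+1}{4L+2}\,\lambda',\qquad \delta=\frac{\lambda}{16H},\qquad h=\frac{1600H^3}{\lambda T}.$$
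Let $z_k=z_0$ for $k\le0$, and write $w_k=Pz_k$. For $k=1,\dots,T$, the stage obtains $g_k$ from Lemma 3 and computes
$$z_k=\mathrm{Proj}_{\mathcal Z}\left(\frac{\sum_{j\ge1}j^{-2}z_{k-j}-hP^*g_k-h\lambda p}{\pi^2/6+h\lambda}\right). \tag{9}$$
With $v_k$ defined as in (7), equation (9) says exactly that $(z_k,v_k)$ fits $(g_k,\lambda)$. The stage returns $\lambda$ and an iterate $z_k$, $1\le k\le T$, with the smallest $|v_k|$.

**Theorem 7.** *Suppose that $z_0$ is $\lambda'$-centered, that $\lambda_{\min}\le\lambda<\lambda'\le3$, and that (5) holds. Then:*

1. *the returned point is $\lambda$-centered;*
2. $\sum_{k=1}^T\|w_k-w_{k-1}\|\le2000H^2$.

*Proof.* **Step 1: the initial residual.** The pair witnessing that $z_0$ is $\lambda'$-centered has $W_0\le9$. Since $(4L+1)(\lambda'-\lambda)=\lambda\le\lambda'$, part 1 of Corollary 5 gives $r\in F_\lambda(z_0)$ with $|r|\le\lambda'+3\lambda\le5\lambda$. By the choice of $h$,
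$$\frac{H|r|^2}{h\lambda}\le\frac{25H\lambda}{h}=4\delta^2T. \tag{10}$$

**Step 2: single steps are small.** Inclusion (7) holds for $F=F_\lambda$ and $e_k=P^*(g_k-G(w_k))$. By (2) and (5), $\|g_k-G(w_k)\|_*\le3$, so $|e_k|^2\le18N$ by (3). Theorem 6 and (10) give $M\le37NT$. Using (3) and (8), we obtain
$$\|w_k-w_{k-1}\|^2\le2Nh^2M\le\frac{74\cdot1600^2N^2H^6}{\lambda^2T}\le\frac{\delta^2}4 .$$
Together with (2) and (5), this shows that $\|g_k-G(w_k)\|_*\le\delta$ for every $k$.

**Step 3: screening the errors.** Let $W_k=6+3|v_k|^2/\lambda^2$ for $k\ge1$. By Step 2 and part 1 of Corollary 5, inclusion (7) also holds with new errors $e_k$ satisfying $|e_k|^2\le\delta^2W_k$. Both parts of Theorem 6, together with (10), now give
$$M\le2\delta^2\Big(6T+\frac{3H^2M}{\lambda^2}\Big)+4\delta^2T=16\delta^2T+\frac{6}{256}M .$$
Hence
$$M\le25\delta^2T,\qquad \sum_{k=1}^T|v_k|^2\le H^2M\le\frac{\lambda^2T}{9}. \tag{11}$$

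**Step 4: conclusion.** By (11), the returned iterate has $|v_k|\le\lambda/3$, and therefore $|e_k|\le3\delta\le\lambda/2$. The pair $(z_k,v_k+e_k)$ fits $(G(w_k),\lambda)$, which proves part 1.

Again by (11), $\sum_{k=0}^TW_k\le9+6T+T/3\le8T$. Part 2 of Corollary 5 and Cauchy–Schwarz yield
$$\sum_{k=1}^T\|w_k-w_{k-1}\|\le\Big(\sum_{k=1}^T(W_k+W_{k-1})\Big)^{1/2}h\sqrt M\le20hT\delta=2000H^2 .$$
This proves part 2. ∎

The full method is sequential. It starts from $\lambda=3$ and $z=\mathrm{Proj}_{\mathcal Z}(-p)$, which requires no queries. It runs stages until $\lambda\le\varepsilon/(8L+4)$, and outputs $Pz$ for the last returned point $z$.

**Theorem 8 (SPM).** *For zero-sum games and for classification, SPM finds an $\varepsilon$-solution with probability at least $2/3$ using*
$$O\Big(\frac{m+n}{\varepsilon}\,\log^8\frac{m+n}{\varepsilon}\Big)$$
*quantum queries.*

*Proof.* At the initial point, $(z,0)$ fits $(0,3)$. Since $\|G(Pz)\|_*\le1$, part 1 of Corollary 5 with $\delta=1$ gives a residual of norm at most $\sqrt6$. So the initial point is $3$-centered.

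There are $K=O(L\log(2L/\varepsilon))$ stages, and each has $\lambda\ge\lambda_{\min}$. Apply Lemma 3 afresh in each stage with $\beta=1/(3K)$. With probability at least $2/3$, (5) holds in all stages. On this event, Theorem 7 and induction show that every returned point is centered. By Lemma 2, the output is an $\varepsilon$-solution.

By Lemma 3 and part 2 of Theorem 7, a stage with parameter $\lambda$ costs $O(N\lambda^{-1}\log^6(N/\varepsilon))$ queries. The parameters decrease geometrically, so their reciprocals sum to at most $(4L+2)/\lambda_{\min}=O(L^2/\varepsilon)$. This gives the stated bound on the success event. Stopping whenever the budget is exceeded makes the bound hold on every run. ∎

## 5 Lower Bounds

We now show that Theorem 8 is tight up to logarithmic factors in the ranges stated in the introduction.

**Theorem 9.** *Let $\varepsilon\le1/1600$ and $n\ge256$. Consider quantum algorithms that succeed with probability at least $2/3$ on every input.*

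1. *If $n\le1/\varepsilon^2$, then finding an $\varepsilon$-solution of an $n\times n$ zero-sum game requires $\Omega(n\min\{n,1/\varepsilon\}/\log n)$ queries.*
2. *If $n\ge m$, then writing down a classifier whose margin is within $\varepsilon$ of the optimum requires $\Omega(n\min\{m,1/\varepsilon\}/\log n)$ queries.*

Both parts use the same auxiliary problem. For $k\ge2$ and odd $b$, let $\mathcal U$ be the set of matrices $u\in\{\pm1\}^{k\times b}$ whose row sums $\sigma_a=\sum_ru_{ar}$ all lie in $\{\pm1\}$. The next lemma is proved in Appendix C.

**Lemma 10.** *Suppose that, for uniformly random $u\in\mathcal U$, a quantum algorithm guesses $\sigma_1,\dots,\sigma_k$ with an expected fraction of errors at most $0.45$. Then it makes $\Omega(kb/\log k)$ queries to $u$.*

Define $d\in\mathbb R^b$ by $d_r=\frac1k\sum_a\sigma_au_{ar}-\frac1b$. For uniform $u$ and fixed $r$, the signs $\sigma_au_{ar}$ are independent and have mean $1/b$. Thus
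$$\sum_rd_r=0,\qquad \mathbb E\|d\|_2^2\le b/k. \tag{12}$$
In both reductions below, each entry of $A$ depends on at most one entry of $u$. A query to $A$ therefore costs $O(1)$ queries to $u$.

### 5.1 Zero-Sum Games

*Proof of part 1 of Theorem 9.* Let $k$ be the largest power of two not exceeding $\min\{n/4,(200\varepsilon)^{-2}\}$. Let $b+1$ be the largest power of two not exceeding $\min\{k/32,(200\varepsilon)^{-1}\}$. Then $b$ is odd, $k=\Theta(n)$, and $b=\Theta(\min\{n,1/\varepsilon\})$.

Take the rows of a Hadamard matrix of order $b+1$, delete their last coordinate, and subtract from each its mean. Call the resulting vectors $\psi_0,\dots,\psi_b\in[-2,2]^b$. Expanding $(d,0)$ in the Hadamard basis, and using $\sum_rd_r=0$, gives
$$d=\sum_jc_j\psi_j,\qquad \sum_j|c_j|\le\sqrt{b+1}\,\|c\|_2=\|d\|_2. \tag{13}$$
Let $\chi_1,\dots,\chi_{k-1}\in\{\pm1\}^k$ be the nonconstant columns of the Sylvester–Hadamard matrix of order $k$.

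The game has two types of rows and three types of columns, where $s,\tau\in\{\pm1\}$:

| | column $r\in[b]$ | column $(i,\tau)$, $i\in[k-1]$ | last column |
|---|---|---|---|
| data row $(a,s)$, $a\in[k]$ | $(su_{ar}-1/b)/2$ | $\tau\chi_i(a)$ | $1$ |
| auxiliary row $(j,s)$, $0\le j\le b$ | $s\psi_j(r)/2$ | $0$ | $-1$ |

All entries lie in $[-1,1]$, and both dimensions are at most $4k\le n$. We reach size $n\times n$ by duplicating rows and columns, and merge the duplicates in the output.

Suppose that $\|d\|_2\le1$. By (12), this fails with probability at most $1/32$. On the first $b$ columns, the uniform mixture of the rows $(a,\sigma_a)$ has payoff vector $d/2$. By (13), some mixture of auxiliary rows has payoff vector $-d/2$ there. The average of these two mixtures has payoff zero against every column. Hence the value of the game is nonnegative.

It follows that the row strategy $y$ of any $\varepsilon$-solution has payoff at least $-\varepsilon$ against every column. Put $q_a=y_{(a,1)}+y_{(a,-1)}$ and $\mu=\sum_aq_a$. The three column types give three bounds.

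- The last column gives $\mu\ge(1-\varepsilon)/2\ge1/3$.
- The columns $(i,\tau)$ give $|\langle\chi_i,q\rangle|\le\varepsilon$. By orthogonality, $\|q-(\mu/k)\mathbf 1\|_2\le\varepsilon$, so $\|q-(\mu/k)\mathbf 1\|_1\le\varepsilon\sqrt k$.
- Averaging the first $b$ columns gives $\sum_ay_{(a,-\sigma_a)}\le\varepsilon b$.

Guess each $\sigma_a$ to be a sign $s$ that maximizes $y_{(a,s)}$, and let $J$ be the set of wrong guesses. The third bound implies $\sum_{a\in J}q_a\le2\varepsilon b$. The first two then imply
$$|J|/k\le3\,(2\varepsilon b+\varepsilon\sqrt k)\le9/200 .$$
The expected fraction of errors is at most $1/3+1/32+9/200<0.45$, and Lemma 10 applies. ∎

### 5.2 Linear Classification

*Proof of part 2 of Theorem 9.* Let $k=\lfloor n/2\rfloor$, and let $b$ be the largest odd integer not exceeding $\min\{m,k/32,(200\varepsilon)^{-1}\}$. Then $b=\Theta(\min\{m,1/\varepsilon\})$. With $\mathbf e_r$ the standard basis of $\mathbb R^b$, use the signed examples
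$$a_r=\frac12\Big(\frac{u_{\cdot r}}{\sqrt k},\ \mathbf e_r-\frac1b\mathbf 1\Big)\in\mathbb R^{k+b},\qquad r\in[b].$$
They have norm at most $1$. Add zero features and repeat examples to reach size $m\times n$.

Let $\alpha=(1+\|d\|_2^2)^{-1/2}$. The unit vector $\alpha(\sigma/\sqrt k,-d)$ has inner product $\alpha/(2b)$ with every $a_r$. So a successful output has margin at least $\alpha/(2b)-\varepsilon$.

Let $x'$ consist of the first $k$ coordinates of that output. Averaging its margin over $r$ gives $\langle\sigma/\sqrt k,x'\rangle\ge\alpha-2\varepsilon b$. Guess $\sigma$ from the signs of $x'$. Each error contributes at least $1/k$ to $\|x'-\sigma/\sqrt k\|_2^2$, so the fraction of errors is at most
$$\|x'-\sigma/\sqrt k\|_2^2\le2(1-\alpha)+4\varepsilon b\le\|d\|_2^2+4\varepsilon b .$$
By (12), the expected fraction is at most $1/3+1/32+1/50<0.45$, and Lemma 10 applies. ∎

Reading the whole matrix takes $mn$ queries. Combined with Theorems 8 and 9, this gives the two $\tilde\Theta$ bounds in the introduction.

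## 6 Conclusion

We have shown that $\tilde O((m+n)/\varepsilon)$ quantum queries suffice for zero-sum games and for maximum-margin classification. Together with the lower bounds, this determines the query complexity, up to logarithmic factors, for square games with at most $1/\varepsilon^2$ actions and for classification with at least as many features as examples. The proof combines two deterministic facts: screening confines the effect of payoff errors to a set of small weight, and memory keeps those errors from lengthening the path. Whether the same bound holds for the total running time remains open.

## Appendix A: Proof of Lemma 3

**One product.** Suppose that $w=(x,y)$ is known, with $\|w\|\le\rho$, and let $0<\eta\le\rho$. We express each coordinate of $G(w)$ as a mean. Zero blocks need no queries.

- For $(A^Ty)_j$, draw $i$ with probability $|y_i|/\|y\|_1$ and set $Y_j=\|y\|_1\,\mathrm{sign}(y_i)A_{ij}$. In a game, $|Y_j|\le\rho$. In classification, $\sum_j\mathbb EY_j^2\le\rho^2$.
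- For $(Ax)_i$ in a game, use the same construction with rows and columns exchanged.
- For $(Ax)_i$ in classification, draw $j$ with probability $x_j^2/\|x\|_2^2$ and set $Y=\|x\|_2^2A_{ij}/x_j$. Then $\mathbb EY^2\le\rho^2$.

The distributions are known, and each variable is evaluated with $O(1)$ queries. Apply Theorem 1 with $t=\lceil\rho/\eta\rceil$ to each coordinate, and take the median of $O(\log(NT/\beta))$ runs. With probability at least $1-\beta/T$, the result is within $\eta$ of $G(w)$ in $\|\cdot\|_*$. The cost is $O(N(\rho/\eta)\log(NT/\beta))$ queries.

**Tracking.** Let $I=\lceil\log_2(8/\delta)\rceil$, $\eta=\delta/(4I)$, and $\rho_i=2^i\delta/4$ for $0\le i\le I$. We keep anchors $o_i$ and estimates $\hat g_i$, all initially zero.

When a point $w$ arrives, find the largest $i$ with $\|w-o_i\|>\rho_i$, if there is one. This index is never $I$, because $o_I=0$ and $\rho_I\ge2$. By maximality, $\|w-o_{i+1}\|\le2\rho_i$. Estimate $G(w-o_{i+1})$ to accuracy $\eta$, add $\hat g_{i+1}$, and store the result in $\hat g_0,\dots,\hat g_i$. Set $o_0=\dots=o_i=w$. Whether or not such an update took place, answer with $\hat g_0$.

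At most $T$ products are estimated, each by a fresh run. So all succeed with probability at least $1-\beta$, even for adaptively chosen points. On that event, induction gives $\|\hat g_i-G(o_i)\|_*\le(I-i)\eta$. After $w$ is processed, $\|w-o_0\|\le\rho_0$. By (2), the error of the answer is at most $I\eta+\rho_0=\delta/2$.

Prepend the origin to the path, so that its length is at most $2+\Lambda$. Before each update with index $i$, the path has traveled more than $\rho_i$ since $o_i$ was last set. There are thus at most $(2+\Lambda)/\rho_i$ such updates, each costing $O(N(\rho_i/\eta)\log(NT/\beta))$ queries. Summing over $i<I$ proves the lemma. ∎

## Appendix B: Proof of Theorem 6

**Extension to all times.** For $k>T$, define $z_k$ by $0\in v_k-r+F(z_k)$, with $v_k$ as in (7). This is possible by Minty's (1962) theorem: if $F$ is maximal monotone and $c>0$, then $\mathrm{Id}+cF$ is surjective. The same inclusion holds for $k\le0$, where $v_k=0$.

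Extend $e$ by zero outside $\{1,\dots,T\}$. Let $\bar r_k=r$ for $1\le k\le T$, and $\bar r_k=0$ otherwise. Put
$$u_k=z_k-z_0,\qquad \phi_k=-v_k-e_k-\bar r_k .$$
Then $\phi_k\in F(z_k)-r$ for every integer $k$. By strong monotonicity,
$$\langle\phi_k-\phi_l,u_k-u_l\rangle\ge\lambda|u_k-u_l|^2\qquad\text{for all integers }k,l. \tag{14}$$

**Two operators.** We use $\langle\cdot,\cdot\rangle$ and $|\cdot|$ also for square-summable sequences indexed by $\mathbb Z$. Let $(Sa)_k=a_{k-1}$, and define the bounded operators
$$D=\sum_{j\ge1}j^{-2}(\mathrm{Id}-S^j),\qquad Q=\tfrac12(D+D^*).$$
Since $(\mathrm{Id}-S^j)^*(\mathrm{Id}-S^j)=2\,\mathrm{Id}-S^j-S^{-j}$, we have
$$\langle Qa,a'\rangle=\frac12\sum_{j\ge1}\frac1{j^2}\sum_k\langle a_k-a_{k-j},\,a'_k-a'_{k-j}\rangle. \tag{15}$$
In particular, $\langle Da,a\rangle=\langle Qa,a\rangle\ge0$.

**Square summability.** Let $u^{(K)}$ agree with $u$ up to time $K$ and vanish afterwards. For $k\le K$, we have $hv_k=(Du^{(K)})_k$. Sum (14) over $k\le K$ with $l=0$, noting that $u_0=\phi_0=0$. This gives
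$$\lambda|u^{(K)}|^2\le-h^{-1}\langle Du^{(K)},u^{(K)}\rangle-\langle e+\bar r,u^{(K)}\rangle\le|e+\bar r|\,|u^{(K)}| .$$
Hence $u$ is square summable, and so are $v=Du/h$ and $\phi$.

**The main estimate.** By (14) and (15), $\langle Qu,\phi\rangle\ge\lambda\langle Qu,u\rangle$. The operator $D-Q$ is skew-adjoint. It commutes with $Q$, because both are series in $S$ and $S^{-1}$. Thus $Q(D-Q)$ is skew-adjoint, and $\langle Qu,Du\rangle=|Qu|^2$. Substituting the definition of $\phi$ gives
$$h^{-1}|Qu|^2+\lambda\langle Qu,u\rangle\le-\langle Qu,e\rangle-\langle Qu,\bar r\rangle .$$
We bound the two terms on the right by
$$-\langle Qu,e\rangle\le\frac{|Qu|^2}{2h}+\frac h2|e|^2,\qquad -\langle Qu,\bar r\rangle\le\lambda\langle Qu,u\rangle+\frac{\langle Q\bar r,\bar r\rangle}{4\lambda}.$$
The second bound uses that $Q$ is positive semidefinite. By (15),
$$\langle Q\bar r,\bar r\rangle=|r|^2\sum_{j\ge1}\frac{\min\{j,T\}}{j^2}\le H|r|^2 .$$
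Therefore
$$|Qu|^2\le h^2|e|^2+\frac{hH|r|^2}{2\lambda}. \tag{16}$$

**Part 1.** For $\theta\in[-\pi,\pi]$, the Fourier multiplier of $Q$ is
$$\sum_{j\ge1}\frac{1-\cos j\theta}{j^2}=\frac{\pi|\theta|}2-\frac{\theta^2}4\ \ge\ \frac\pi4|\theta|\ \ge\ \frac\pi4\,|1-\exp(\mathrm i\theta)| .$$
By Parseval's identity,
$$h^2M\le|(\mathrm{Id}-S)u|^2\le\frac{16}{\pi^2}|Qu|^2\le2|Qu|^2 .$$
Together with (16), this proves part 1.

**Part 2.** The sequence $z$ is constant up to time $0$. So for $k\le T$, the difference $z_k-z_{k-j}$ is the sum of the last $\min\{j,T\}$ increments. The triangle inequality gives
$$\Big(\sum_{k=1}^T|z_k-z_{k-j}|^2\Big)^{1/2}\le\min\{j,T\}\,h\sqrt M .$$
Multiplying by $1/(hj^2)$ and summing over $j$ gives $\big(\sum_{k=1}^T|v_k|^2\big)^{1/2}\le H\sqrt M$. ∎

## Appendix C: Proof of Lemma 10

Suppose that the algorithm makes $q$ queries, and fix any $u\in\mathcal U$. Randomly permute the entries within each row, multiply each row by an independent random sign, and randomly permute the rows. The resulting matrix is uniform on $\mathcal U$ and independent of the row permutation.

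Run the algorithm on this matrix and undo the signs and the row permutation. Each $\sigma_a$ is then guessed incorrectly with probability at most $0.45$. Majority votes over $O(\log k)$ independent runs recover all the signs with probability at least $2/3$. Hence $\prod_a\sigma_a$ can be computed on every $u\in\mathcal U$ with $O(q\log k)$ queries.

We use the following case of the adversary bound (Ambainis, 2002). Suppose that, for every input in the domain of a partial Boolean function, at least $R$ single-bit changes stay in the domain and change the value. Then computing the function with bounded error requires $\Omega(R)$ quantum queries.

In each row of $u$, exactly $(b+1)/2$ entries agree with the row sum. Flipping any one of them stays in $\mathcal U$ and changes $\prod_a\sigma_a$. Thus $R=k(b+1)/2$, and $q=\Omega(kb/\log k)$. ∎
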